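\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\aopt}{a_{\rm opt}}

\title{Trust Region-Guided Clipping with an Optimal Exploration Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust Region-Guided PPO (TRGPPO) widens the clipping range of PPO on unlikely actions. Its exploration theorem states that in a bandit, under a condition on the whole policy sequence, it stays at least as close to the optimal policy as PPO. We replace this comparison by a sharp rate. We study tabular policy iteration with at most one on-policy action per state in each batch and correct advantage signs. Here both PPO and TRGPPO can stay away from the optimum forever. We keep the trust region ranges and change only their truncation. On every finite MDP with $K$ actions and effective horizon $H$, the resulting method improves monotonically within the trust region. With every state in each batch, its expected error after $t$ iterations is eventually $O(K^2H^2/t)$, with a constant independent of the initial policy, the number of states and the trust region radius. We give an explicit finite-time bound, and a lower bound showing that no rule for choosing clipping ranges from past policies, actions and advantage signs has a better worst-case dependence on $K$, $H$, the accuracy or the initialization. Every rule confined to PPO's range $[1-\epsilon,1+\epsilon]$ is slower by a factor of order at least $1/\epsilon$.
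\end{abstract}

\section{Introduction}

Policy gradient methods are usually stabilized by limiting the size of each update. Trust region policy optimization \citep{trpo} limits the KL divergence between consecutive policies, and proximal policy optimization (PPO) \citep{ppo} clips their probability ratio. Since the new policy collects the next batch, such a limit also decides which actions will be tried again.

Wang, He, Tan and Gan \citep{trgppo} observed that a constant clipping range gives unlikely actions little room to grow. Their method, TRGPPO, derives the range of each action from a KL ball of radius $\delta$. Their exploration theorem \citep[Theorem 3]{trgppo} states that in a simplified bandit model the expected distance to the optimal policy is no larger for TRGPPO than for PPO, provided that $\delta$ stays below a policy-dependent threshold at every step. The theorem does not say whether either distance tends to zero, how much can be gained by changing the range, or what happens in an MDP.

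In this paper we answer these questions for the update that underlies the performance bound of \citep{trgppo}, namely the maximizer of the empirical clipped objective that is closest to the old policy in KL divergence. Under this update TRGPPO can be trapped just as PPO can, because repeated increases of one good action drain the probability of all the others. We remove the trap with two truncations of the trust region range. A \emph{cap} stops an increase at probability $1/(2K)$, and a decreasing \emph{floor} stops a decrease. We call the method CF-TRGPPO.

Consider an MDP with $K$ actions and effective horizon $H$, and an initial policy that gives the optimal actions probability at least $p_*$. With one sampled action per state in each iteration, CF-TRGPPO reaches expected error $\alpha$ within
\[
O\left(\frac{K^2H^2}{\alpha}+\frac{H}{p_*}\log\frac1\alpha+\frac{KH\log(e/\delta)}{\delta}\log\frac1\alpha\right)
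\]
iterations. No condition is placed on the policy sequence. For $K\ge16$, $H\ge2$, $p_*\le1/(6KH)$ and small $\alpha$, we prove that \emph{every} clipping rule needs the first two terms. If a rule never leaves $[1-\epsilon,1+\epsilon]$, the first term must be multiplied by $1/\epsilon$. Thus trust region guidance gives the optimal exploration rate, and no adaptation inside a narrow constant range does.

\section{Related Work}

Several methods adapt the clipping range. Yu et al.\ raise its upper end \citep{dapo}. Li et al.\ extend the construction of \citep{trgppo} to $f$-divergences and establish limits and monotonicity of the resulting ranges \citep{bandpo}. These properties concern a single update. We use the KL ranges of \citep{trgppo} and analyze the whole learning process.

Global convergence is known for several variants of PPO. N.-C.~Huang et al.\ prove asymptotic convergence of a tabular variant with true advantages and distinct states in each batch \citep[Theorem 1]{huang24}. They assume that every state-action pair is sampled infinitely often, whereas we have to prove that the actions keep being sampled. Dai et al.\ analyze stochastic PPO with a forward KL regularizer \citep{dai}. A.~Huang et al.\ obtain bounds polynomial in the coverage of the initial policy, for contextual bandits with KL regularization and reference resets \citep{huang26}. These two works handle sources of error that we do not, but they rely on a regularizer to preserve exploration.

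The closest convergence rate is due to Mei et al.\ \citep[Theorem 2]{mei22}, for natural policy gradient with one on-policy action and its true advantage. Their bound is $O(1/t)$, with a constant that depends on $\inf_{t,s}\pi_t(a^*(s)|s)$, a random quantity shown there only to be almost surely positive. Our upper bound covers the same sampling model, uses only the sign of the advantage, and is polynomial in the problem parameters. Lower bounds are known for specific methods, such as softmax policy gradient \citep{li21} and exact natural policy gradient \citep{barua}. Ours holds for all clipping rules at once.

We borrow several ideas. Theorem~\ref{thm:trap} applies the premature commitment argument of Chung et al.\ \citep{chung} and Mei et al.\ \citep{mei21}. State-wise monotone improvement is also the starting point of \citep{huang24,mei22}. Probability floors are classical in bandits \citep{auer}, and Zhu et al.\ observed that learning from negative samples preserves diversity \citep{zhu}. Chains in which each state must wait for its successor appear in \citep{li21}.

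\section{Preliminaries}

We consider a finite MDP $(\mathcal S,\mathcal A,\mathcal T,c,\rho_1,\gamma)$ with transition kernel $\mathcal T$, rewards $c(s,a)\in[0,1]$, initial distribution $\rho_1$ and discount $\gamma\in[0,1)$. Let $K=|\mathcal A|\ge2$ and $H=1/(1-\gamma)$. Values are normalized to lie in $[0,1]$:
\[
Q^\pi(s,a)=(1-\gamma)c(s,a)+\gamma\sum_{s'}\mathcal T(s'|s,a)V^\pi(s'),\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).
\]
The advantage is $A^\pi=Q^\pi-V^\pi$ and the performance is $\eta(\pi)=\E_{s\sim\rho_1}V^\pi(s)$. We fix a deterministic optimal policy $\pi^*$, with actions $a^*(s)$ and value $V^*$. For a policy sequence $\pi_t$ we write $V_t,Q_t,A_t$, and we measure its error by
\[
\Err_t=\max_s\E\left[V^*(s)-V_t(s)\right]\ \ge\ \E\left[\eta(\pi^*)-\eta(\pi_t)\right].
\]
A bandit is the case of one state and $\gamma=0$. For a bandit with a unique optimal action $\aopt$, the exploration measure of \citep{trgppo} is $\Delta_t=\E\|\pi_t-\pi^*\|_\infty=1-\E\,\pi_t(\aopt)$.

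Let $\kl(p,p')=p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}$. For an action of probability $p\in(0,1)$, the \emph{trust region range} of \citep{trgppo} consists of the two solutions $l^\delta(p)<1<u^\delta(p)$ of $\kl(p,pX)=\delta$. PPO uses the clipping range $(l,u)=(1-\epsilon,1+\epsilon)$ with $\epsilon\in(0,1)$. TRGPPO uses the trust region range, truncated to $l=\min\{l^\delta,1-\epsilon\}$ and $u=\max\{u^\delta,1+\epsilon\}$.

\section{The Exploration Behavior of PPO and TRGPPO}\label{sec:problem}

A sample $(s,a)$ with advantage estimate $\hat A$ contributes
\[
\min\left\{\frac{\pi(a|s)}{\pi_t(a|s)}\hat A,\ \operatorname{clip}\left(\frac{\pi(a|s)}{\pi_t(a|s)},l,u\right)\hat A\right\}
\]
to the empirical clipped objective. When the sampled states are distinct, the maximizer with the least KL divergence from $\pi_t$ is given by \eqref{eq:update} below \citep[supplement, Eqs.~(25) and (27)]{trgppo}. Algorithm~\ref{alg} iterates this update.

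\begin{algorithm}[h]
\caption{On-Policy Clipped Policy Iteration}\label{alg}
\begin{algorithmic}[1]
\STATE Start from a policy $\pi_0$ with full support.
\FOR{$t=0,1,2,\dots$}
\STATE Receive a set of states $\mathcal B_t$. For each $s\in\mathcal B_t$, independently draw $a\sim\pi_t(\cdot|s)$ and obtain an estimate $\hat A$ of $A_t(s,a)$.
\STATE For each sample choose $l\in[0,1]$ and $u\ge1$. If $\hat A\ne0$, put $p=\pi_t(a|s)$ and set
\begin{equation}\label{eq:update}
\pi_{t+1}(a|s)=p'=\begin{cases}\min\{up,1\}&\hat A>0\\ lp&\hat A<0,\end{cases}
\qquad \pi_{t+1}(b|s)=\frac{1-p'}{1-p}\,\pi_t(b|s)\quad(b\ne a).
\end{equation}
\STATE Leave the policy unchanged at all other states.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We say that the sampled action is \emph{promoted} if $p'>p$ and \emph{demoted} if $p'<p$. A \emph{clipping rule} is any map, possibly randomized, that chooses the ranges from the policies, sampled actions and advantage signs seen so far at all states, including the current batch. PPO, TRGPPO, its adaptive-$\delta$ variant, annealed ranges and the ranges of \citep{dapo,bandpo} are all clipping rules. Let $\F_t$ denote the history before iteration $t$.

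\begin{assumption}\label{asm}
There are $\mu\in(0,1]$ and $\zeta\ge0$ such that $\Prob(s\in\mathcal B_t|\F_t)\ge\mu$ for all $s$ and $t$, every nonzero $\hat A$ has the sign of $A_t(s,a)$, and $\hat A\ne0$ whenever $|A_t(s,a)|>\zeta$.
\end{assumption}

We make this assumption throughout, and we call $\mu=1$, $\zeta=0$ the \emph{exact setting}. Drawing one state from the discounted occupancy measure, as in \citep{mei22}, gives $\mu=(1-\gamma)\min_s\rho_1(s)$. A critic with error at most $\zeta/2$ qualifies if estimates of size at most $\zeta/2$ are set to zero. An action with $p=1$ has zero advantage, so \eqref{eq:update} is well defined.

The bandit model in \citep[Section 4]{trgppo} differs from Algorithm~\ref{alg} in two ways. It shifts the unsampled probabilities by equal amounts, which can leave the simplex. It also uses the sign of the raw reward. Exchanging two positive rewards then has no effect on the run, so no range can lead to the optimal action in both instances. For these reasons we use advantages and the update \eqref{eq:update}, as in \citep[Section 5.3]{trgppo}. All proofs are given in Appendix~\ref{app}.

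\begin{lemma}\label{lem:mono}
For every clipping rule, $V_t(s)$ and $Q_t(s,a)$ are nondecreasing in $t$. If the sample $(s,a)$ is moved from $p$ to $p'$ at iteration $t$, then $V_{t+1}(s)-V_t(s)\ge|p'-p|\,|A_t(s,a)|$.
\end{lemma}

Monotone improvement does not imply convergence to the optimum.

\begin{theorem}\label{thm:trap}
Consider a bandit in the exact setting, with a unique optimal action and an action $a\ne\aopt$ such that $c(a)>\eta(\pi_0)$. Let $p_0=\pi_0(a)$ and $\kappa\in(0,1]$. If the rule satisfies $\min\{up,1\}\ge p+\kappa(1-p)$ whenever $p\ge p_0$, then $\Delta_t\ge p_0^{1+1/\kappa}$ for all $t$. The condition holds

(i) with $\kappa=\epsilon p_0$ for every rule with $u\ge1+\epsilon$;

(ii) with $\kappa=1-e^{-\delta}$ for every rule with $u\ge u^\delta$.
\end{theorem}

Case (i) covers PPO and TRGPPO, and case (ii) covers the untruncated trust region range. The lower end of the range plays no role.

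\begin{example}\label{ex}
Example 1 of \citep{trgppo} has rewards $(1,0.5,-50)$, which we may rescale to $[0,1]$, initial policy $(0.2,0.6,0.2)$ and $\epsilon=0.2$. Three consecutive draws of the second action take its probability under PPO to $0.72$, $0.864$ and $1$. Under TRGPPO it grows at least as fast. Both methods therefore have $\Delta_t\ge0.6\cdot0.72\cdot0.864>0.37$ for all $t\ge3$.
\end{example}

Hence a rule that always finds the optimum must sometimes be stricter than PPO. In particular, it cannot keep the property $u\ge1+\epsilon$ of \citep[Theorem 4(i)]{trgppo}.

\section{Method}

\subsection{Trust Region-Guided Clipping with a Cap and a Floor}\label{sec:method}

Fix $\delta\in(0,1]$, and let $\lambda=1/(2K)$ and $D_\delta=\delta^{-1}\log(e/\delta)$. For a sampled action of probability $p$, CF-TRGPPO uses
\begin{equation}\label{eq:rule}
u=\max\left\{1,\ \min\left\{u^\delta(p),\frac\lambda p\right\}\right\},\qquad
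l=\min\left\{1,\ \max\left\{l^\delta(p),\frac{q_t}p\right\}\right\}.
\end{equation}
The action moves as far as the trust region allows, except that a promotion stops at the cap $\lambda$ and a demotion stops at the floor $q_t$. An action above the cap gains probability only when its competitors are demoted.

The floor is halved from one phase to the next. Let $p_*$ be any positive lower bound on $\min_s\pi_0(a^*(s)|s)$, for instance the smallest entry of $\pi_0$. Phase $j=1,2,\dots$ has floor $q^{(j)}$ and consists of $\lceil5H\rceil$ windows of $N_j$ iterations, where
\begin{equation}\label{eq:schedule}
q^{(j)}=\frac{2^{-j}}{64K^2H},\qquad
N_j=\left\lceil\frac2\mu\left(\frac6{q^{(j)}}+\frac4{p_*}+25KD_\delta\right)\right\rceil .
\end{equation}
The schedule does not depend on a target accuracy or on reward gaps.

\subsection{Exploration Behavior}\label{sec:upper}

We first describe what the trust region allows and what the truncations prevent.

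\begin{lemma}\label{lem:range}
For $p\in(0,1)$ we have $1-pu^\delta(p)\le e^{-\delta}(1-p)$ and $l^\delta(p)\le e^{-\delta/p}$.
\end{lemma}

\begin{lemma}\label{lem:floor}
Under CF-TRGPPO, $\pi_t(a|s)\ge\frac12\min\{\pi_0(a|s),q_t\}$ for all $s$, $a$ and $t$.
\end{lemma}

By Lemma~\ref{lem:range}, one favorable sample lifts an action to probability at least $\min\{\lambda,1-e^{-\delta}\}$, however rare it was. The floor alone would not give Lemma~\ref{lem:floor}, since it protects only the sampled action. The cap ensures that any number of updates to the other actions costs at most a factor of two in total.

The main step is to bound the time needed to turn an advantage into value, while the other states keep changing.

\begin{lemma}\label{lem:key}
Run CF-TRGPPO, fix $s$, $a^\circ$ and $t_0$, and let $g=A_{t_0}(s,a^\circ)$. Let $\sigma$ be the first $t\ge t_0$ with $V_t(s)\ge V_{t_0}(s)+g/2$. On the event $g\ge32K^2q_{t_0}+32K\zeta$,
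\[
\mu\,\E[\sigma-t_0\,|\,\F_{t_0}]\le\frac2{\pi_{t_0}(a^\circ|s)}+\frac{40K^2}g+25KD_\delta .
\]
\end{lemma}

The costs of a rare action, a small advantage and a small trust region are added and not multiplied. This leads to our main result.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that CF-TRGPPO has the following properties on every finite MDP, for every $\delta\in(0,1]$ and every $\pi_0$ with full support.

(i) For all $s$ and $t$, $D_{\rm KL}(\pi_t(\cdot|s)\,\|\,\pi_{t+1}(\cdot|s))\le\delta$ and $V_{t+1}(s)\ge V_t(s)$.

(ii) For every $\alpha\in(0,1/2]$, we have $\Err_t\le\alpha+32KH\zeta$ whenever
\[
t\ge\frac C\mu\left(\frac{K^2H^2}\alpha+H\left(\frac1{p_*}+KD_\delta\right)\log\frac1\alpha\right).
\]

(iii) If $\zeta=0$, then $V_t\to V^*$ almost surely and $\limsup_{t\to\infty}t\,\Err_t\le2CK^2H^2/\mu$.
\end{theorem}

Conclusion (i) gives stability in terms of the true performance. Conclusions (ii) and (iii) show that a bad initialization and a small trust region affect only the logarithmic term. In the measure of \citep{trgppo} we obtain the following comparison.

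\begin{corollary}\label{cor}
Consider a bandit in the exact setting, with gap $\Gamma=c(\aopt)-\max_{a\ne\aopt}c(a)>0$. Then $\limsup_tt\,\Delta^{\rm CF}_t\le2CK^2/\Gamma$. If some suboptimal action has $c(a)>\eta(\pi_0)$, then for all fixed hyperparameters of the three methods,
\[
\Delta_t^{\rm CF}\big/\min\left\{\Delta_t^{\rm PPO},\Delta_t^{\rm TRGPPO}\right\}=O(1/t).
\]
\end{corollary}

This applies to Example~\ref{ex}. Some hypothesis on the instance is needed for the second claim: with only two actions there is no trap, and PPO reaches the optimum in finitely many steps.

\subsection{Optimality among Clipping Rules}\label{sec:lower}

We now compare CF-TRGPPO with all clipping rules. The competing rule may be tuned to $K$, $\gamma$, $p_*$ and $\alpha$, and it need not respect any trust region.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\alpha_0>0$ such that the following holds in the exact setting for all $K\ge16$, $\gamma\in[1/2,1)$, $0<p_*\le1/(6KH)$ and $0<\alpha\le\alpha_0$.

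(i) For every clipping rule there are an MDP and an initial policy with all entries at least $p_*$ such that $\E[\eta(\pi^*)-\eta(\pi_t)]>\alpha$ for all
\[
t\le c_0\left(\frac{K^2H^2}\alpha+\frac H{p_*}\log\frac1\alpha\right).
\]

(ii) If the rule always chooses $l\ge1-\epsilon$ and $u\le1+\epsilon$, where $\epsilon\le1/2$, then there is such an instance on which the same inequality holds for all $t\le c_0K^2H^2/(\epsilon\alpha)$.
\end{theorem}

If $KD_\delta\le1/p_*$, or if $\alpha$ is small enough in terms of $\delta$, conclusion (i) matches Theorem~\ref{thm:upper} up to an absolute constant. The first condition always holds for $\delta=1$. So in the range of Theorem~\ref{thm:lower}, the best worst-case iteration complexity of a clipping rule is
\[
\Theta\left(\frac{K^2H^2}\alpha+\frac H{p_*}\log\frac1\alpha\right).
\]
Conclusion (ii) separates the two policy metrics. A ratio constraint of width $\epsilon$ multiplies the leading term by a factor of order at least $1/\epsilon$, while a KL constraint of any radius leaves its order unchanged.

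The hard instance has two kinds of states, which initially produce the same signs. At a \emph{probe}, one of many good actions is better than the rest by about $\alpha/H$. To find it, a rule typically has to reduce the probability of each bad action to about $\alpha/(K^2H)$. At a \emph{lock}, the good actions are tied, and one bad action becomes the best after the probes and the preceding locks are solved. A rule cannot search the probes without also suppressing the bad actions at many locks. It then spends about $K^2H/\alpha$ iterations at each of about $H$ locks in turn.

\section{Conclusion}

We have strengthened the exploration guarantee for trust region-guided clipping from a conditional comparison in bandits to a convergence rate on all finite MDPs. The change of truncation is necessary, and the rate is optimal among clipping rules in the worst case.

The analysis is tabular. It assumes that all states are sampled and that no advantage estimate has the wrong sign, and we have not tested the method with neural policies. The lower bound does not apply to methods that use the size of the advantage or a model of the MDP. Its leading term is proved for a nonuniform initial policy that depends only on $K$ and $\gamma$. Whether that term is also necessary from the uniform policy remains open.

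\clearpage
\appendix
\section*{Supplementary material}
\section{Theorem Proof}\label{app}

\subsection{Theorems in Section~\ref{sec:problem}}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Since $\sum_b\pi_t(b|s)A_t(s,b)=0$, the update \eqref{eq:update} gives
\[
\sum_b\pi_{t+1}(b|s)A_t(s,b)=\frac{p'-p}{1-p}A_t(s,a)\ge|p'-p|\,|A_t(s,a)| .
\]
At an unchanged state the left side is zero. So the Bellman operator of $\pi_{t+1}$ maps $V_t$ to a vector that is at least $V_t$. Iterating this monotone contraction gives $V_{t+1}\ge V_t$, and hence $Q_{t+1}\ge Q_t$. Finally, $V_{t+1}(s)\ge\sum_b\pi_{t+1}(b|s)Q_t(s,b)$, and the display gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $p_t$ be the probability of $a$ after it has been drawn in each of the first $t$ iterations. These updates preserve the proportions among the other actions. So the advantage of $a$ is a fixed positive multiple of $1-p_t$, and $1-p_{t+1}\le(1-\kappa)(1-p_t)$. By the weighted AM--GM inequality,
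\[
p_t\ge1-(1-\kappa)^t(1-p_0)\ge p_0^{(1-\kappa)^t}.
\]
Thus $a$ is drawn forever with probability $\prod_tp_t\ge p_0^{1/\kappa}$. On this event $1-\pi_t(\aopt)\ge p_0$ for all $t$, which proves the bound. Case (i) holds because $\min\{\epsilon p,1-p\}\ge\epsilon p_0(1-p)$ for $p\ge p_0$. Case (ii) is the first inequality of Lemma~\ref{lem:range}, which is proved next for every $\delta>0$.
\end{proof}

\subsection{Theorems in Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
If $p'>p$, the first term of $\kl(p,p')$ is negative, so $\kl(p,p')\le\log\frac{1-p}{1-p'}$. If $p'<p$, the second term is negative, so $\kl(p,p')\le p\log\frac p{p'}$. Set $\kl(p,p')=\delta$ in each case.
\end{proof}

Fix a state and omit it from the notation. We represent its policy by weights, $\pi_t(a)=w_t(a)/W_t$ with $W_t=\sum_aw_t(a)$. As long as all probabilities are positive, \eqref{eq:update} amounts to changing only the weight of the sampled action:
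\begin{equation}\label{eq:weights}
w_{t+1}(a)=\frac{p'}{1-p'}\sum_{b\ne a}w_t(b),\qquad \frac{W_{t+1}}{W_t}=\frac{1-p}{1-p'} .
\end{equation}
A weight increases exactly when its action is promoted, and decreases exactly when it is demoted. The whole sequence of weights may be rescaled by a common factor. Under CF-TRGPPO we have $p'\in[pl^\delta(p),pu^\delta(p)]\subset(0,1)$, so all probabilities stay positive.

\begin{lemma}\label{lem:weights}
Under CF-TRGPPO, $W_{t'}\le2W_t$ for all $t'\ge t$.
\end{lemma}

\begin{proof}
We show by induction on $t'$ that $w_{t'}(a)\le w_t(a)+W_t/K$ for every $a$. Summing over $a$ then proves the lemma. Only a promotion can violate the bound. If $a$ is promoted at iteration $t'$, then $p'\le\lambda$, so \eqref{eq:weights} and the induction hypothesis give
\[
w_{t'+1}(a)\le\frac1{2K-1}\left(W_t+\frac{K-1}KW_t\right)=\frac{W_t}K. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
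Let $t'\le t$ be the time just after the last demotion of $a$ before $t$, or $0$ if there is none. The floor is nonincreasing, so $\pi_{t'}(a)\ge\min\{\pi_0(a),q_t\}$. Now use $w_t(a)\ge w_{t'}(a)$ and $W_t\le2W_{t'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
All expectations are conditional on $\F_{t_0}$. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:stay}
A_t(a^\circ)>g/2>\zeta\qquad\text{for }t_0\le t<\sigma .
\end{equation}
During this period every sample of $a^\circ$ has $\hat A>0$, and its weight does not decrease. Let $\sigma_1$ be the minimum of $\sigma$ and the first $t\ge t_0$ with $\pi_t(a^\circ)\ge\lambda$.

\medskip\noindent\textbf{We first bound $\sigma_1-t_0$.}
Suppose that $t<\sigma_1$ and that $a^\circ$ was sampled $j$ times in $[t_0,t)$. None of these promotions reached the cap, so each used $u^\delta$. By Lemma~\ref{lem:range} and \eqref{eq:weights}, such a promotion at time $t'$ adds at least $(e^\delta-1)W_{t'}$ to the weight. By Lemma~\ref{lem:weights} this is at least $\delta W_t/2$. Hence $\lambda>\pi_t(a^\circ)\ge j\delta/2$, and in particular $j\le1/\delta$. For $j=0$, Lemma~\ref{lem:weights} gives $\pi_t(a^\circ)\ge\pi_{t_0}(a^\circ)/2$. The action is sampled at iteration $t$ with conditional probability at least $\mu\pi_t(a^\circ)$. Adding the expected times spent at each value of $j$ gives
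\begin{equation}\label{eq:stage1}
\mu\,\E[\sigma_1-t_0]\le\frac2{\pi_{t_0}(a^\circ)}+\sum_{1\le j\le1/\delta}\frac2{j\delta}\le\frac2{\pi_{t_0}(a^\circ)}+2D_\delta .
\end{equation}

\medskip\noindent\textbf{We then show that negative advantages are sampled at a steady rate.}
Rescale the weights so that $W_{\sigma_1}=1$. For $\sigma_1\le t<\sigma$ we have $W_t\le2$ and $w_t(a^\circ)\ge\lambda$. Since $\sum_aw_t(a)A_t(a)=0$, \eqref{eq:stay} implies
\[
\sum_{a:A_t(a)<0}w_t(a)|A_t(a)|\ge\frac g{4K}.
\]
Let $x=g/(16K^2)$, so that $q_t\le x/2$. Call $a$ \emph{active} at time $t$ if $w_t(a)>x$ and $A_t(a)<-\zeta$. The inactive actions contribute at most $Kx+2\zeta\le g/(8K)$ to the sum. Let $Y_t=|A_t(a)|$ if an active action $a$ is sampled at our state at iteration $t$, and let $Y_t=0$ otherwise. Using $W_t\le2$, we get
\begin{equation}\label{eq:drift}
\E[Y_t|\F_t]\ge\frac{\mu g}{16K}\qquad\text{on }\{\sigma_1\le t<\sigma\}.
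\end{equation}

\medskip\noindent\textbf{We next bound $\sum_{\sigma_1\le t<\sigma}Y_t$ on every sample path.}
A sample of an active action $a$ is of the first kind if $w_{t+1}(a)\le x$, and of the second kind otherwise.

Suppose that $a$ has samples of the first kind at times $t<t'$. Then $w_{t+1}(a)\le x<w_{t'}(a)$, so $a$ was promoted at some time $t''\in(t,t')$. By Lemma~\ref{lem:mono},
\[
Q_{t'}(a)\ge Q_{t''}(a)>V_{t''}\ge V_t .
\]
So the intervals $[Q_t(a),V_t]$ belonging to the samples of $a$ of the first kind are disjoint. They lie in $[0,1]$ and have lengths $Y_t$. All samples of the first kind therefore contribute at most $K$.

For a sample of the second kind, both $p$ and $p'$ exceed $x/2\ge q_t$. Thus the floor is not reached, and $p'=pl^\delta(p)\le pe^{-\delta/p}$. With $\Lambda=\log(2/x)$, the inequality $x/2<e^{-\delta/p}$ gives $\delta/p<\Lambda$. Hence
\[
p-p'\ge p\left(1-e^{-\delta/p}\right)\ge\frac\delta{1+\delta/p}\ge\frac\delta{1+\Lambda}.
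\]
Lemma~\ref{lem:mono} now gives $Y_t\le(1+\Lambda)(V_{t+1}-V_t)/\delta$. The increments with $t+1<\sigma$ sum to at most $g/2$, and the last iteration, if there is one, has $Y_t\le1$. In total,
\begin{equation}\label{eq:budget}
\sum_{\sigma_1\le t<\sigma}Y_t\le K+1+\frac{(1+\Lambda)g}{2\delta}.
\end{equation}

\medskip\noindent\textbf{We finally combine the bounds.}
Summing \eqref{eq:drift} over $t$ and using \eqref{eq:budget}, we obtain
\[
\mu\,\E[\sigma-\sigma_1]\le\frac{24K^2}g+\frac{8K(1+\Lambda)}\delta .
\]
Since $g\le1$ and $\log(K/g)\le\log(1/\delta)+\delta K/g-1$,
\[
1+\Lambda\le1+\log32+2\log(K/g)\le3\log(e/\delta)+2\delta K/g .
\]
Thus $\mu\,\E[\sigma-\sigma_1]\le40K^2/g+24KD_\delta$. Adding \eqref{eq:stage1} and using $K\ge2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first prove (i). The KL divergence of the update \eqref{eq:update} is $\kl(p,p')$. It is at most $\delta$ because $p'/p\in[l^\delta(p),u^\delta(p)]$. Monotonicity is Lemma~\ref{lem:mono}.

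We then prove (ii). Let a window of phase $j$ start at time $t$, and put $\xi_j=32K^2q^{(j)}+32K\zeta$. Fix $s$ and let $g=A_t(s,a^*(s))$. If $g\ge\xi_j$, then Lemmas~\ref{lem:floor} and~\ref{lem:key} give
\[
\E[\sigma-t\,|\,\F_t]\le\frac1\mu\left(\frac4{p_*}+\frac4{q^{(j)}}+\frac{40}{32q^{(j)}}+25KD_\delta\right)\le\frac{N_j}2 .
\]
By Markov's inequality, the value of $s$ then rises by at least $g/2$ during the window with probability at least $1/2$. Values never fall, so whether or not $g\ge\xi_j$,
\[
\E[V_{t+N_j}(s)|\F_t]\ge V_t(s)+\tfrac14(g-\xi_j).
\]
The Bellman equation for $\pi^*$ gives
\[
g=(V^*-V_t)(s)-\gamma\sum_{s'}\mathcal T(s'|s,a^*(s))\,(V^*-V_t)(s').
\]
Substituting and taking expectations yields $\Err_{t+N_j}\le\frac{3+\gamma}4\Err_t+\frac{\xi_j}4$, that is,
\begin{equation}\label{eq:contract}
\Err_{t+N_j}-H\xi_j\le\left(1-\frac1{4H}\right)(\Err_t-H\xi_j),\qquad H\xi_j=2^{-j-1}+32KH\zeta .
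\end{equation}
We claim that the error is at most $2^{-j}+32KH\zeta$ at the end of phase $j$. For $j=0$ this follows from $\Err_0\le1$. If it holds for $j-1$, then the error exceeds $H\xi_j$ by at most $3\cdot2^{-j-1}$ at the start of phase $j$. By \eqref{eq:contract}, after $\lceil5H\rceil$ windows the excess is at most $3e^{-5/4}2^{-j-1}\le2^{-j-1}$. This proves the claim.

Take $j_0=\lceil\log_2(1/\alpha)\rceil$. By \eqref{eq:schedule}, the first $j_0$ phases last at most
\[
6H\sum_{j=1}^{j_0}\left(1+\frac2\mu\left(384K^2H\,2^j+\frac4{p_*}+25KD_\delta\right)\right)
\]
iterations. Since $\sum_{j\le j_0}2^j\le4/\alpha$ and $\Err_t$ is nonincreasing, (ii) follows.

We finally prove (iii). For large $t$, the choice $\alpha=2CK^2H^2/(\mu t)$ satisfies the condition in (ii), which gives the bound on $t\,\Err_t$. The nonnegative variables $V^*(s)-V_t(s)$ are nonincreasing and their means tend to zero, so they tend to zero almost surely.
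\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In a bandit, $H=1$ and $\Err_t\ge\Gamma\Delta_t$. Apply Theorem~\ref{thm:upper}(iii) to CF-TRGPPO, and Theorem~\ref{thm:trap} to PPO and TRGPPO.
\end{proof}

\subsection{Theorems in Section~\ref{sec:lower}}

We fix a clipping rule and run it on a random MDP. The \emph{seed} consists of the rule's own randomness and one independent uniform variable for each state and iteration, which is used to draw the action. It is independent of the MDP.

\medskip\noindent\textbf{We first construct the instances.}
Let $n\ge1$ be an integer, let $\beta\in(0,1/32]$, and put
\[
k=\lfloor K/2\rfloor,\quad v=1-\beta,\quad\theta=\frac1{6n},\quad\omega=\frac{16\beta}n,\quad R=\frac{1-\omega}\omega,\quad m_*=\frac4{kR}\le\frac{128\beta}{kn}.
\]
There are a start state, an absorbing goal, an absorbing sink, and $n$ pairs of decision states. The reward is $1$ at the goal and $0$ elsewhere. A fixed set of $k$ actions is called \emph{risky}, and the other actions are \emph{safe}. We write $m$ for the total probability of the risky actions at the state under discussion. At every decision state, $\pi_0$ gives each risky action probability $1/(12nk)$ and divides the rest equally among the safe actions. Thus $m<\theta$ initially. At the other three states all actions have the same effect, all advantages are zero, and $\pi_0$ is uniform.

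Fix $k$ of the safe actions. A \emph{cell} of pair $i$ consists of one of its two states and one of these $k$ actions. For each $i$, draw a cell $J_i$ of pair $i$ and a risky action $\chi_i$, the \emph{key}, uniformly and independently. The state of $J_i$ is \emph{probe $i$}, and the other state of the pair is \emph{lock $i$}. Probe $0$ means the goal, and lock $0$ means probe $n$. We define nominal transitions as follows, with all unassigned probability going to the sink.
\begin{itemize}
\item At probe $i$, the action of $J_i$ leads to probe $i-1$. Every other safe action does so with probability $1-\omega$. Risky actions lead to the sink.
\item At lock $i$, safe actions lead to the goal with probability $v$. Risky actions other than the key lead to probe $n$ with probability $1-3\beta$. The key leads to lock $i-1$ with probability $1-\theta$, and otherwise acts like the other risky actions.
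\item The start state, on which $\rho_1$ is concentrated, leads to lock $n$.
\end{itemize}
Give probe $i$ height $i$, lock $i$ height $n+i$, and the start state height $2n+1$. To obtain $\mathcal T$, multiply the nominal probability of each move from height $h$ to height $h'$ by $\gamma^{h-h'-1}$, and send the remainder to the sink. By induction, a state or action value at height $h$ is $\gamma^h$ times the nominal probability of reaching the goal. We call this probability the \emph{score}. Advantage signs can be read from the scores.

For a given policy, let $f_i$ be the nominal probability of passing from probe $i$ to probe $i-1$, and let $z_i$ be the score of lock $i$. Then $z_0=\prod_if_i$. The risky actions at a lock, other than the key, have score $r=(1-3\beta)z_0\le v-2\beta$. The key of lock $i$ has score $(1-\theta)z_{i-1}+\theta r$. By induction, $z_i\ge r$ for all $i$. The policy that plays all the $J_i$ and all the keys has
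\begin{equation}\label{eq:opt}
z_n=1-3\beta+3\beta(1-\theta)^n\ge v+\beta/2 .
\end{equation}

The \emph{default signs} at a decision state are negative for risky actions, positive for safe actions if $m>0$, and zero for safe actions if $m=0$. An update made with a default sign promotes a safe action, demotes a risky action, or does nothing. By \eqref{eq:update}, it does not increase $m$, and it preserves the inequality $\pi(a|s)\ge Rm$ for each safe action $a$.

\begin{lemma}\label{lem:signs}
For every policy with $z_0>0$ and every $i\ge1$, the following statements hold.

(i) The signs at probe $i$ depend only on $J_i$ and the policy at that state. If the action of $J_i$ has probability less than $Rm$, then they are the default signs and $f_i<1-\omega$.

(ii) If $z_{i-1}\le v$, then $z_i\le v$. If also $m<\theta$ at lock $i$, then this lock has the default signs.

(iii) If the key of lock $i$ has probability at most $m/2$, then $z_i\le v$. If also $m<1$, then all other actions at this lock have the default signs.
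\end{lemma}

\begin{proof}
(i) The score of probe $i-1$ is positive. So the signs are those of $1-f_i$, $1-\omega-f_i$ and $-f_i$ for the three types of action. If the action of $J_i$ has probability $p$, then $f_i=1-\omega+\omega(p-Rm)$. When $p<Rm$, we have $m>0$ and $0<f_i<1-\omega$.

(ii) Let $d=v-r>0$. Every risky action has a score in $[v-d,v-\theta d]$. Hence $v-md\le z_i\le v-m\theta d$. If $m<\theta$, then $z_i$ exceeds every risky score. Also, $z_i<v$ exactly when $m>0$.

(iii) The key has score at most $1=v+\beta$, and the other risky actions have score $r\le v-2\beta$. Hence $z_i\le v-\beta m/2$, with $z_i=v$ if $m=0$. If $m<1$, then $z_i>r$.
\end{proof}

By Lemma~\ref{lem:mono}, $z_0>0$ throughout the run. A cell $(s,a)$ is \emph{tested} by time $t$ if $\pi(a|s)\ge Rm$ holds at $s$ for one of the policies $\pi_0,\dots,\pi_t$. Pair $i$ is \emph{solved} once $J_i$ is tested. Let $\tau_0$ be the first time at which fewer than $n/8$ pairs are unsolved. For $i\ge1$, let $\tau_i$ be the first time $t\ge\tau_{i-1}$ at which the key of lock $i$ has probability greater than $m/2$. These times may be infinite.

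For $t<\tau_0$, Lemma~\ref{lem:signs}(i) gives $z_0\le(1-\omega)^{n/8}\le e^{-2\beta}\le v$. We now use induction on $i$, applying part (ii) before $\tau_{i-1}$ and part (iii) from $\tau_{i-1}$ on. It gives
\begin{equation}\label{eq:closed}
z_i\le v\quad\text{at all times }t<\tau_i .
\end{equation}
Default updates preserve $m<\theta$. So part (ii) and induction on $t$ give
\begin{equation}\label{eq:default}
\text{locks }i,\dots,n\text{ have the default signs at all times }t<\tau_{i-1}.
\end{equation}

\medskip\noindent\textbf{We then show that solving the probes suppresses the risky actions at many locks.}
Let $G$ be the set of $i\in\{1,\dots,n\}$ such that lock $i$ has $m\le m_*$ at time $\tau_0$. If $\tau_0=\infty$, let $G=\{1,\dots,n\}$.

\begin{lemma}\label{lem:commit}
$\E|G|\ge n/4$.
\end{lemma}

\begin{proof}
Fix the seed. We simulate the run up to $\tau_0$ with access to the MDP only through queries of the form ``is this cell $J_i$?''. At time $t$, query the newly tested cells one at a time in a fixed order, skipping every pair whose $J_i$ has been found. Stop if fewer than $n/8$ pairs remain unsolved. Otherwise $t<\tau_0$, and all signs at iteration $t$ are known. Indeed, by \eqref{eq:default} and Lemma~\ref{lem:signs}(i), both states of an unsolved pair have the default signs, and the signs in a solved pair can be computed from $J_i$ and $\pi_t$. So the simulation can compute $\pi_{t+1}$.

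No cell is queried twice, so the queries form a finite decision tree. Its leaves are the points after which no further query is made. Extend the tree at each leaf, querying the remaining cells of unsolved pairs in a fixed order until every $J_i$ is found. Call pair $i$ \emph{unlucky} if, in the extended tree, at least $k/4$ cells of its lock are queried before $J_i$.

Condition on all $J_{i'}$ with $i'\ne i$. Then the $2k$ cells of pair $i$ are queried in a fixed order until $J_i$ is found. Take the shortest prefix of this order that contains $\lceil k/4\rceil$ cells of one state. The other state has at least $3k/4$ cells outside the prefix. If $J_i$ is one of them, the pair is unlucky. This has probability at least $3/8$, so the expected number of unlucky pairs is at least $3n/8$.

Suppose that $\tau_0<\infty$ and that an unlucky pair $i$ is solved by time $\tau_0$. Then at least $k/4$ cells of its lock have been tested by that time. By \eqref{eq:default}, each of them still has probability at least $Rm$ at time $\tau_0$. Thus $kRm/4\le1$, which means $i\in G$. Fewer than $n/8$ pairs are unsolved at time $\tau_0$. Hence $|G|$ is at least the number of unlucky pairs minus $n/8$, and this is also true when $\tau_0=\infty$. Taking expectations proves the lemma.
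\end{proof}

\medskip\noindent\textbf{We next show that each of these locks is likely to cause a long delay.}
For $L>0$, call lock $i$ \emph{slow} if $\tau_i=\infty$ or $\tau_i>\tau_{i-1}+L$.

\begin{lemma}\label{lem:slow}
We have $\Prob(\text{lock $i$ is slow})\ge\frac14\Prob(i\in G)$ in each of the following cases:

(i) $L=k/(8m_*)$, $k\ge4$, and the rule is arbitrary;

(ii) $L=k/(64\epsilon m_*)$, $k\ge8$, and the rule has $l\ge1-\epsilon$ and $u\le1+\epsilon$ with $\epsilon\le1/2$.
\end{lemma}

\begin{proof}
Consider an auxiliary run with the same seed, in which locks $i,\dots,n$ always report the default signs. These locks cannot be reached from a probe or from a lower lock, so the auxiliary run does not depend on $\chi_i$. By \eqref{eq:default}, the two runs have the same policies up to and including time $\tau_{i-1}$.

Condition on $J_1,\dots,J_n$, on $\chi_1,\dots,\chi_{i-1}$, and on the history up to $\tau_{i-1}$. These data determine whether $i\in G$, and they leave $\chi_i$ uniform. If $\tau_{i-1}=\infty$, the lock is slow. So assume that $\tau_{i-1}<\infty$ and $i\in G$. By \eqref{eq:default}, lock $i$ has $m\le m_*$ and $m<\theta$ at time $\tau_{i-1}$.

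We first prove (i). Follow the auxiliary run for $\lfloor L\rfloor$ more iterations, and let $X$ count the risky samples at lock $i$ in this period. Since $m$ does not increase, $\E X\le Lm_*$. Call a risky action a \emph{candidate} if it is sampled there during the period, or if it has probability greater than $m/2$ at some time in $[\tau_{i-1},\tau_{i-1}+L]$. While $m>0$, the proportions among the risky actions change only when one of them is sampled. So there are at most $1+2X$ candidates. The set of candidates is independent of $\chi_i$. Hence $\chi_i$ is a candidate with probability at most $(1+2Lm_*)/k\le1/2$.

Suppose that $\chi_i$ is not a candidate, and that the runs agree up to a time $t$ of the period. Then $t<\tau_i$. The action sampled at lock $i$ is not the key, so it has the default sign by Lemma~\ref{lem:signs}(iii). The higher locks have the default signs by \eqref{eq:default}. So the runs also agree at time $t+1$. By induction they agree throughout the period, and lock $i$ is slow.

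We then prove (ii), working with the true run. Before $\tau_i$, safe actions at lock $i$ are never demoted, by \eqref{eq:closed}. Risky actions other than the key are never promoted, since $z_i\ge r$. The key has probability at most $1/2$, so it cannot be promoted to $1$. As $l\ge1/2$, a probability can vanish only when a safe action is promoted to $1$. In that case $m=0$ forever and $\tau_i=\infty$. We may therefore assume $m>0$ at time $\tau_{i-1}$, and stop the process at $\tau_i$ or just before such a promotion.

Use the weights \eqref{eq:weights} at lock $i$, scaled so that $W_{\tau_{i-1}}=1$. The safe actions always have total weight at least $1/2$. Let $B_t$ be the total weight of the risky actions other than the key, and put
\[
Z_t=\frac1{w_t(\chi_i)}-\frac1{B_t}.
\]
Then $Z_{\tau_i}<0$ if $\tau_i<\infty$. With probability at least $1/2$ over $\chi_i$, the key has probability at most $2m/k$ at time $\tau_{i-1}$. Fix such a key. Since $k\ge8$,
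\[
Z_{\tau_{i-1}}\ge\frac k{2m}-\frac2m\ge\frac k{4m_*}.
\]
Suppose that a risky action is sampled, and that its probability and weight change from $p,w$ to $p',w'$. By \eqref{eq:weights},
\[
\left|\frac1{w'}-\frac1w\right|=\frac{|1/p'-1/p|}{W_t-w}\le\frac{4\epsilon}p .
\]
This sample has probability $p$. So samples of the key contribute at most $4\epsilon$ to the conditional mean of $|Z_{t+1}-Z_t|$. For any other risky action,
\[
\left|\frac1{B_{t+1}}-\frac1{B_t}\right|=\frac{ww'}{B_tB_{t+1}}\left|\frac1{w'}-\frac1w\right|\le\frac w{B_t}\cdot\frac{4\epsilon}p .
\]
Together these actions contribute at most $4\epsilon$, and safe samples do not change $Z_t$. The expected total variation of the stopped process over $\lfloor L\rfloor$ iterations is thus at most $8\epsilon L=k/(8m_*)$. By Markov's inequality, $Z_t$ becomes negative in this period with probability at most $1/2$. Hence the lock is slow with conditional probability at least $1/4$.
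\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:commit} and~\ref{lem:slow}, the expected number of slow locks is at least $n/16$. This number is at most $n$, so it is at least $n/32$ with probability at least $1/32$. On that event $\tau_n>nL/32$. By \eqref{eq:opt} and \eqref{eq:closed}, at time $t=\lfloor nL/32\rfloor$ we have
\begin{equation}\label{eq:gap}
\E[\eta(\pi^*)-\eta(\pi_t)]\ge\gamma^{h}\beta/64,
\end{equation}
where $h$ is the height of the start state. This expectation includes the choice of the MDP, so some fixed MDP satisfies \eqref{eq:gap}. By Lemma~\ref{lem:mono} it does so at all earlier times too. We take $\alpha_0=2^{-25}$ and use that $\gamma^H\ge1/4$ for $\gamma\ge1/2$.

Choose $n=\lfloor H\rfloor$ and $\beta=2^{12}\alpha$. Every entry of $\pi_0$ is at least $1/(6KH)\ge p_*$. Since $\gamma^{2n+1}\ge1/32$, the right side of \eqref{eq:gap} is at least $2\alpha$. For an arbitrary rule,
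\[
\frac{nL}{32}=\frac{nk}{256m_*}\ge\frac{n^2k^2}{2^{15}\beta}=\Omega\left(\frac{K^2H^2}\alpha\right).
\]
For a rule confined to $[1-\epsilon,1+\epsilon]$, Lemma~\ref{lem:slow}(ii) multiplies this time by $1/(8\epsilon)$. This proves (ii) and gives the first term in (i).

For the second term, choose $n=\lfloor\frac H4\log_2\frac1\alpha\rfloor$ and $\beta=1/32$. If $4p_*\ge\theta$, then $n/p_*\le24n^2=O(H^2/\alpha)$, and the first term already dominates. Otherwise, modify the construction as follows. Delete the probes, let the goal take the place of probe $n$ and lock $0$, and give lock $i$ height $i$ and the start state height $n+1$. Use $k=4$ risky actions, each with initial probability $p_*$. All entries of $\pi_0$ are again at least $p_*$. Put $\tau_0=0$, $m_*=4p_*<\theta$ and $G=\{1,\dots,n\}$.

Now $z_0=1$. Parts (ii) and (iii) of Lemma~\ref{lem:signs}, statements \eqref{eq:opt}--\eqref{eq:default} and Lemma~\ref{lem:slow}(i) hold with the same proofs. Hence \eqref{eq:gap} holds with $L=1/(8p_*)$ and $h=n+1$. Since $\gamma^n\ge\sqrt\alpha$, its right side is at least $2^{-12}\sqrt\alpha>\alpha$. It holds up to time
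\[
\frac n{256p_*}=\Omega\left(\frac H{p_*}\log\frac1\alpha\right).
\]
Choosing the instance with the larger of the two times proves (i).
\end{proof}

\end{document}
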